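# Beyond Curtailment: The Earliest Detection of Side Effects with an Unchanged Power Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment is monitored for side effects, a test based on $N$ observations can be curtailed, that is, stopped once its verdict is certain. This saves observations and leaves the power function unchanged. We ask how much can be saved by any sequential test with exactly that power function. For every decision rule on a finite sample space, and every model, we construct a sequential rule with identical decision probabilities whose Average Sample Number (ASN) attains Wald's lower bound to within $\varepsilon N$. It does so simultaneously at all parameter values where the decision is nearly certain and the expected cell counts are large.

For regular regions, curtailed rejection turns out to be asymptotically optimal if and only if the rejection region is convex. It is therefore optimal for one side effect and not for two or more. For $K$ independent or mutually exclusive side effects, occurring at $r_j\ge1$ times their tolerated rates, curtailment uses the fraction $1/\max_j r_j$ of the sample, whereas the optimum is $1/\sum_j r_j$. At local alternatives with power tending to one, curtailment saves nothing asymptotically and the optimal test saves the fraction $1-1/K$. No test with a bounded sample size can achieve this gain.

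## 1 Introduction

A treatment that is deployed quickly and widely, as the COVID-19 vaccines were, has to be monitored while it is being given. If it is unsafe, every observation taken before the signal exposes one more person. Wang and Boukai (2024a) formulate the monitoring of one side effect, with probability $\theta$, as a test of

$$H_0:\theta\le\theta_0\quad\text{against}\quad H_1:\theta>\theta_0 .\tag{1}$$

They start from the most powerful test on $N$ people, which rejects when more than $k$ side effects occur, and stop it at the $(k+1)$st side effect. The curtailed test has the same power function, and its relative savings in ASN tend to $(1-\theta_0/\theta)^+$. Wang and Boukai (2024b) extend the procedure to two side effects.

An unchanged power function is a strong guarantee. It preserves the size, the power at every alternative, and the probability of error under every prior. However, it leaves open whether another test could offer the same guarantee and stop sooner. This is the question we study.

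Curtailment has a long history; see Alling (1966), Phatak and Bhatt (1967) and Eisenberg and Ghosh (1980). Brown, Cohen and Strawderman (1979) study when a fixed-sample test can be improved sequentially. Stochastic curtailment (Lan, Simon and Halperin, 1982; Holmes and Walker, 2026) stops earlier, but it changes the power function. The induced test of Koning and van Meer (2025) preserves the power function, but it reaches a definite rejection only at the curtailment time. The lower bound of Wald (1945) is attained asymptotically by the procedures of Chernoff (1959), Schwarz (1962) and Kiefer and Sacks (1963). These procedures control error probabilities or Bayes risks, and do not reproduce a prescribed power function.

Reproducing a prescribed function exactly is the Bernoulli factory problem (Keane and O'Brien, 1994). Existence and tail behavior have been studied in depth (Nacu and Peres, 2005; Morina et al., 2022; Taylor, 2026), and optimality of the expected cost has been shown for special functions (Huber, 2017; Mendo, 2019). We know of no earlier result that gives the optimal leading term for the power function of a general test.

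In Section 2 we state the main theorem, which shows that Wald's bound is attainable with the power function held exactly fixed. In Section 3 we compute the optimal relative savings and determine when curtailment achieves them. Section 4 treats several side effects, and Section 5 discusses the scope of the results. The longer proofs are in Section 6.

## 2 The Sequential Detection Problem

The observations $X_1,X_2,\dots$ are i.i.d. on $\{1,\dots,d\}$. For instance, $X_n$ may record which side effects the $n$th person shows. Let $\Delta$ be the simplex of distributions on this set, and $\Delta^\circ$ the set of those with all coordinates positive. The *model* is an arbitrary set $\mathcal P\subseteq\Delta$. We write $S_n$ for the vector of counts and $\hat p_n=S_n/n$. The Kullback–Leibler divergence is denoted by $\mathrm{KL}(q,p)=\sum_i q_i\log(q_i/p_i)$, and its Bernoulli version by $\mathrm{kl}$.

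A *procedure* $T=(M,Y)$ consists of an almost surely finite stopping time $M$ and a terminal decision $Y$ in a finite set. Both may be randomized. We are given a procedure $T_0=(M_0,Y_0)$ with $M_0\le N$, such as a fixed-sample, curtailed or group sequential test. Put

$$\Pi_a(p)=P_p(Y_0=a),\qquad \ell_a(p)=\log\frac1{\Pi_a(p)},\qquad p\in\Delta .$$

Decisions that $T_0$ never makes are discarded, so each $\ell_a$ is finite and continuous on $\Delta^\circ$. We call $T$ *equivalent* to $T_0$ if

$$P_p(Y=a)=\Pi_a(p)\qquad\text{for all }a\text{ and all }p\in\mathcal P .$$

Let $ASN^*(q)$ be the infimum of $E_qM$ over all equivalent procedures. For $p,q\in\mathcal P\cap\Delta^\circ$, Wald's inequality states that every such procedure satisfies

$$E_q(M)\,\mathrm{KL}(q,p)\ \ge\ \mathrm{kl}\big(\Pi_a(q),\Pi_a(p)\big).\tag{2}$$

When $\Pi_a(q)$ is near one, the resulting lower bound is essentially

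$$W_a(q)=\sup\left\{\frac{\ell_a(p)}{\mathrm{KL}(q,p)}:\ p\in\mathcal P\cap\Delta^\circ,\ \Pi_a(p)\le\tfrac12\right\},\tag{3}$$

where an empty supremum is $0$.

**Remark 1.** A small example shows that an equivalent test can reject before the verdict of $T_0$ is certain. Each person has one of two side effects, or neither, with probabilities $x$, $y$ and $z=1-x-y$. Let $T_0$ be the curtailed test that rejects if the same side effect occurs twice among three people. Its power is $(x^2+y^2)(1+2z)+2xy(x+y)$. Make two changes.

- If the first two people have different side effects, reject at once.
- If $T_0$ would reject after exactly one person without a side effect, wait for the next side effect, and reject only if it is again of the same kind.

The new power is $(x+y)^2+2z(x^3+y^3)/(x+y)$, which is the same function. The ASN changes by $2z(x^2+y^2)/(x+y)-2xy$, which is negative when $x=y>1/3$.

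### 2.1 The Optimal Equivalent Test

Our main result is that (2) is, to first order, the only obstacle to stopping early.

**Theorem 1.** *For every $d\ge2$ and $\varepsilon\in(0,1)$ there are $\eta>0$ and $m<\infty$ with the following property. For every $N$, every model $\mathcal P$ and every $T_0$ with $M_0\le N$, there is a procedure $T^*=(M^*,Y^*)$, equivalent to $T_0$, such that:*

*(i) $E_p(M^*-M_0)^+\le\varepsilon N$ for every $p\in\Delta$;*

*(ii) whenever $q\in\mathcal P$ and a decision $a$ satisfy*

$$\Pi_a(q)\ge1-\eta\qquad\text{and}\qquad N\min_i q_i\ge m,\tag{4}$$

*we have*

$$E_q\big(M^*-W_a(q)\big)^+\le\varepsilon N\qquad\text{and}\qquad ASN^*(q)\ge W_a(q)-\varepsilon N .$$

*In particular, $E_qM^*\le ASN^*(q)+2\varepsilon N$ and $E_q|M^*-W_a(q)|\le3\varepsilon N$ at all such $q$.*

The proof is given in Section 6. The constants do not depend on $N$, on the model or on $T_0$, and no regularity is assumed. The theorem therefore covers fixed alternatives, local alternatives with high power, and rare outcomes with large expected counts.

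The procedure $T^*$ has two parts. With high probability it runs a fast likelihood ratio rule in the style of Schwarz (1962). This rule announces $a$ once the data exclude each $p$ at a significance level somewhat below $\Pi_a(p)$. With the remaining probability, $T^*$ takes a large sample of random size and uses it to cancel the error of the fast rule exactly.

Corrections of random order appear in Łatuszyński et al. (2011), Rhee and Glynn (2015) and Taylor (2026). The difficulty here is that the correction must remain a probability even where $\Pi_a$ is exponentially small or vanishes, and it must cost only $\varepsilon N$.

## 3 Asymptotic Properties

Consider fixed-sample tests that reject when $\hat p_N\in R_N$ and accept when $\hat p_N\in A_N$, where $R_N$ and $A_N$ partition the possible values of $\hat p_N$. Assume that $R_N\to R$ and $A_N\to A$ in Hausdorff distance, with $R$ and $A$ closed and nonempty. Then $R\cup A=\Delta$. We drop the subscript $a$ when the decision is rejection.

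Let $M_c$ be the sample size of the curtailed test. It is the first time at which rejection is certain, or $N$ if there is no such time. Put $I_R(p)=\min_{r\in R}\mathrm{KL}(r,p)$ and

$$t^*(q)=\sup_{p\in\mathcal P\cap\Delta^\circ,\ p\ne q}\frac{I_R(p)}{\mathrm{KL}(q,p)},\qquad t_c(q)=\max_{r\in A}\min_i\frac{r_i}{q_i}.\tag{5}$$

**Theorem 2.** *For every $q\in(\mathcal P\cap\Delta^\circ)\setminus A$, as $N\to\infty$,*

$$\frac{ASN^*(q)}{N}\to t^*(q)\qquad\text{and}\qquad\frac{E_qM_c}{N}\to t_c(q).$$

*A single sequence of equivalent tests satisfies $E_q|M^*/N-t^*(q)|\to0$ for all such $q$.*

*Proof.* The probability of a possible value $r$ of $\hat p_N$ lies between $(N+1)^{-d}e^{-N\mathrm{KL}(r,p)}$ and $e^{-N\mathrm{KL}(r,p)}$. Also, $\max_i\log(1/p_i)\le(\mathrm{KL}(q,p)+\log d)/\min_iq_i$. Together with the uniform continuity of entropy, these facts give

$$\ell(p)/N=I_R(p)+o(1)\,\big(1+\mathrm{KL}(q,p)\big),\qquad\text{uniformly in }p\in\Delta^\circ .$$

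On a small ball around $q$, $I_R$ vanishes and $\Pi\to1$ uniformly. Outside this ball, $\mathrm{KL}(q,p)$ is bounded away from zero, and the points with $\Pi(p)>1/2$ have $\ell(p)/N\le(\log 2)/N$. Hence $W(q)/N\to t^*(q)$.

Now apply Theorem 1 with $\varepsilon_N\to0$ so slowly that $\eta\ge1/N$ and $m\le\sqrt N$ for large $N$. Since $1-\Pi(q)$ is exponentially small, (4) eventually holds at each $q$. This proves the claims about $t^*$.

Finally, rejection is not yet certain at time $n$ exactly when $S_n\le Nr$ coordinatewise for some $r\in A_N$. Take $n=\lfloor tN\rfloor$. By the law of large numbers, the probability of this event tends to one for $t<t_c(q)$ and to zero for $t>t_c(q)$. $\square$

**Remark 2** (post-test estimation). If $t^*(q)>0$, then $M^*/N$ converges in probability to a positive constant. By the Anscombe–Rényi theorem (Gut, 2012, Theorem 2.3), the usual Wald interval for the probability of any side effect remains asymptotically valid after $T^*$.

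The next result determines when curtailment achieves the optimal relative savings $1-t^*(q)$.

**Theorem 3.** *Let $\mathcal P=\Delta$, and suppose that each of $R$ and $A$ is the closure of the complement of the other. Then $t^*\le t_c$ on $\Delta^\circ\setminus A$. Equality holds throughout this set if and only if $R$ is convex.*

*Proof.* Fix $q\in\Delta^\circ\setminus A$ and put $t=t_c(q)$, so that $0<t<1$. For $t<t'\le1$, no point $t'q+(1-t')p$ with $p\in\Delta$ lies in $A$. Since $R$ is closed, $tq+(1-t)p\in R$. Strict convexity then gives

$$I_R(p)\le\mathrm{KL}\big(tq+(1-t)p,\ p\big)<t\,\mathrm{KL}(q,p),\qquad p\in\Delta^\circ,\ p\neq q.\tag{6}$$

Thus $t^*\le t_c$.

Call $w\in[0,1]^d$ a *direction* if $\min_iw_i=0$ and $\max_iw_i=1$. Taking $p_i\propto e^{-sw_i}$ and letting $s\to\infty$ shows that

$$t^*(q)\ge\min_{r\in R}\frac{w\cdot r}{w\cdot q}\qquad\text{for every direction }w.\tag{7}$$

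Suppose $R$ is convex. Any $r'\notin R$ is strictly separated from $R$, and after an affine normalization we get a direction with $w\cdot r'<\min_{r\in R}w\cdot r$. By (7), $t^*(q)\ge w\cdot r'/w\cdot q\ge\min_ir'_i/q_i$. Such points $r'$ are dense in $A$, so $t^*(q)\ge t_c(q)$.

For the converse, suppose first that $t^*(q)=t_c(q)$ at a given $q$. By (6), and since $I_R$ vanishes near $q$, a maximizing sequence $p^{(n)}$ in (5) has no limit point in $\Delta^\circ$. Hence $s_n=\max_i\log(1/p^{(n)}_i)\to\infty$. Along a subsequence, $s_n^{-1}\log(1/p^{(n)})$ converges to a direction $w$, and $\mathrm{KL}(r,p^{(n)})/s_n\to w\cdot r$ uniformly in $r$. Therefore

$$\min_{r\in R}w\cdot r=t_c(q)\;w\cdot q\qquad\text{for some direction }w.\tag{8}$$

Now assume equality at every $q$, and let $b\in R\cap A\cap\Delta^\circ$. Let $q\to b$ within $\Delta^\circ\setminus A$. Then $t_c(q)\ge\min_ib_i/q_i\to1$, so (8) and compactness yield a direction $w$ with $\min_{r\in R}w\cdot r=w\cdot b$.

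Fix $q\in\Delta^\circ\setminus A$ and take any $r'\in\Delta^\circ\setminus R$. The open segment between them contains such a point $b$. Since $q$ is interior to $R$, we have $w\cdot q>w\cdot b$, and hence $w\cdot r'<w\cdot b$. So $r'$ is outside the convex hull of $R$. We have shown that the hull, intersected with $\Delta^\circ$, lies in $R$. This intersection is dense in the hull, so $R$ is convex. $\square$

**Remark 3.** For the hypotheses (1), $R$ is an interval and $t^*=t_c=\theta_0/\theta$. The savings found by Wang and Boukai (2024a) are thus the best possible. For Pearson's chi-square test of $p=p^0\in\Delta^\circ$ at a fixed level, we have $A=\{p^0\}$ and $R=\Delta$, so Theorem 3 does not apply. There Theorem 2 gives $t^*=0<t_c$. The exact power function of that test can be reproduced with an ASN of $o(N)$ at every fixed alternative in $\Delta^\circ$.

## 4 Analysis of Several Side Effects

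Suppose that $K$ side effects have probabilities $\theta_1,\dots,\theta_K$ and tolerated rates $\theta^0_1,\dots,\theta^0_K\in(0,1)$. The null hypothesis is that $\theta_j\le\theta_j^0$ for all $j$. The fixed-sample test rejects if, for some $j$, the count of side effect $j$ exceeds a threshold

$$k_j=N\theta^0_j+O(\sqrt N).$$

For $K=2$, its curtailed version is the procedure of Wang and Boukai (2024b).

An observation is the set $u\subseteq\{1,\dots,K\}$ of side effects shown. We consider three models:

- the *unrestricted* model, which allows all laws on the $2^K$ sets;
- the *independent* model, which allows the product laws;
- the *exclusive* model, which allows all laws on the $K+1$ sets with at most one element, as when only the most severe effect is recorded.

**Theorem 4.**

*(a) In each model, an equivalent test with bounded sample size can reject only after some count has exceeded its threshold. Its ASN at $q$ is therefore at least $E_qM_c-N(1-\Pi(q))$.*

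*(b) If $K\ge2$, then in each model $t^*(q)<t_c(q)$ at every alternative $q\in\mathcal P\cap\Delta^\circ$.*

*(c) In the independent or the exclusive model, let $q=q_N$ have coordinates bounded away from zero. Suppose that $r_j:=\theta_j/\theta_j^0\ge1$ for all $j$, and that $\Pi(q_N)\to1$. Then*

$$\frac{E_qM_c}{N}=\frac1{\max_jr_j}+o(1),\qquad\frac{ASN^*(q)}N=\frac1{\sum_jr_j}+o(1).\tag{9}$$

The proof is given in Section 6. Part (c) includes the local alternatives $\theta_1=\theta_1^0(1+\delta)$ with $\delta\to0$, where the other rates sit at their tolerances and the Type II error tends to zero arbitrarily slowly. There the savings of curtailment vanish, while the optimal savings tend to $1-1/K$.

**Table 1.** Limiting relative savings from (9) when $r_2=\dots=r_K=1$.

| $r_1$ | Curtailed, any $K$ | Optimal, $K=2$ | Optimal, $K=3$ | Optimal, $K=5$ |
|---|---|---|---|---|
| $\to1$ | 0% | 50.0% | 66.7% | 80.0% |
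| 1.1 | 9.1% | 52.4% | 67.7% | 80.4% |
| 2 | 50.0% | 66.7% | 75.0% | 83.3% |

By Wald's identity, the expected number of people who suffer a side effect falls in the same proportion as the ASN.

## 5 Summary and Discussion

We have determined, to first order, the smallest ASN compatible with a given power function wherever the decision is nearly certain. The answer is Wald's bound, and one procedure attains it at all such parameter values. Curtailment attains it when the rejection region is convex. With several side effects that region is a union of half-spaces, and the optimal test gains by pooling the evidence from all of them. Theorem 4(a) shows that this gain is invisible if one considers only truncated tests.

The results have limits. The procedure $T^*$ is randomized and its sample size is unbounded, although the construction gives $E_p(M^*)^2\le2N^2$ for every $p$. The constants in our proof are far too conservative for use at moderate $N$, and the entries of Table 1 are limits. Where the power is not close to 0 or 1, Theorem 1 gives only the bound (i), and we have not determined the optimum. Continuous observations are not treated.

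## 6 Technical Results and Proofs

An *$n$-event* is an event determined by $X_1,\dots,X_n$ and the independent randomization used by $T_0$. For $p\in\Delta^\circ$, put

$$D_n(p)=n\,\mathrm{KL}(\hat p_n,p),\qquad\xi(p)=\min\{1,\ N\min_ip_i\}.$$

We use Theorem I.3 of Agrawal (2020), which states that for all $n$, $p$ and $0<\gamma\le1$,

$$E_p\,e^{(1-\gamma)D_n(p)}\le\gamma^{1-d}.\tag{10}$$

Also, with $y=Nr$ and $\mu=Np$, we have $N\,\mathrm{KL}(r,p)=\sum_ih(y_i,\mu_i)$. Here, by Taylor's formula,

$$h(y,\mu)=y\log\frac y\mu-y+\mu\ \ge\ \frac{(y-\mu)^2}{2\max(y,\mu)}.\tag{11}$$

In the following lemmas, $0<\gamma\le1/16$.

**Lemma 1.** *Let $p\in\Delta^\circ$, and let $F$ be an $N$-event with $P_p(F)=e^{-\ell}$. Suppose that another law $Q$ of $(X_1,\dots,X_N)$ satisfies $Q/P_p\ge e^{-b_0-b_1D_N(p)}$ on $\{D_N(p)\le2\ell+2d\}$, where $b_1\ge0$. Then*

$$\log(1/Q(F))\le(1+2b_1)\ell+b_0+2b_1d+\log2 .$$

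*Proof.* By (10) with $1/2$ in place of $\gamma$, we have $P_p(D_N(p)>2\ell+2d)\le2^{d-1}e^{-\ell-d}\le e^{-\ell}/2$. Integrate the assumed bound over the remaining part of $F$. $\square$

Given $S_n=s$, the first $n$ observations are in uniformly random order, whatever the parameter. The next lemma compares this law with independent sampling, in the spirit of Stam (1978).

**Lemma 2.** *Let $s$ be a count vector with total $n$ and $p=s/n\in\Delta^\circ$.*

*(a) If $F$ is an $n_0$-event with $n_0\le n/2$, then $P(F\mid S_n=s)\le4^dP_p(F)$.*

*(b) Let $F$ be an $N$-event with $P_p(F)=e^{-\ell}$. If $n\ge8N/\gamma$ and $\min_is_i\ge64(\ell+d)/\gamma$, then $P(F\mid S_n=s)\ge\frac14e^{-d}P_p(F)^{1+2\gamma}$.*

*Proof.* Let $\psi_\mu$ be the Poisson mass function, and put $g(k)=\psi_k(k)$ with $g(0)=1$. The function $g$ is decreasing. Stirling's formula gives $1/(e\sqrt k)\le g(k)\le1/\sqrt{2\pi k}$ for $k\ge1$, and $\max_k\psi_\mu(k)\le\mu^{-1/2}$.

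Consider a sequence of length $n_0$ with counts $y\le s$, and put $n'=n-n_0$ and $z=s-y$. The ratio of its conditional probability to its $P_p$-probability is

$$\varrho=\frac{P_p(S_{n'}=z)}{P_p(S_n=s)}=\frac{g(n)}{g(n')}\prod_i\frac{\psi_{n'p_i}(z_i)}{g(s_i)}=e^{-n'\mathrm{KL}(z/n',p)}\,\frac{g(n)}{g(n')}\prod_i\frac{g(z_i)}{g(s_i)} .$$

Since $n'p_i\ge s_i/2$, the first product form gives $\varrho\le(e\sqrt2)^d\le4^d$. This proves (a). The second gives $\varrho\ge\frac12e^{-n'\mathrm{KL}(z/n',p)}$.

For (b), take $n_0=N$, $\mu=Np$ and any sequence with $D:=D_N(p)\le2\ell+2d$. By (11), $y_i\le\max(2\mu_i,8D)$. The hypotheses then give $\max(y_i,\mu_i)\le\gamma s_i/4$, and in particular $y\le s$. Bounding the divergence by the chi-square distance and using (11) again, we get

$$n'\,\mathrm{KL}(z/n',p)\le\sum_i\frac{(y_i-\mu_i)^2}{n'p_i}\le2\sum_i\frac{(y_i-\mu_i)^2}{s_i}\le\gamma D .$$

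Now apply Lemma 1 with $b_0=\log2$ and $b_1=\gamma$. $\square$

For $p'\in\Delta^\circ$ and $\rho\le\gamma$, define the box

$$B(p',\rho)=\Big\{p\in\Delta:\ |p_i-p_i'|\le\rho\min\big(p_i',\sqrt{p_i'/N}\big)\text{ for all }i\Big\}\subseteq\Delta^\circ .$$

**Lemma 3.** *If $p\in B(p',\gamma)$, then for every $r\in\Delta$ and every decision $a$,*

$$N\,|\mathrm{KL}(r,p)-\mathrm{KL}(r,p')|\le\gamma\big(3d+8N\,\mathrm{KL}(r,p')\big),$$

$$\ell_a(p)\le(1+16\gamma)\,\ell_a(p')+19d\gamma+\log2 .$$

*Proof.* Write $y=Nr$, $\mu=Np'$ and $p_i=p_i'(1+t_i)$. Then $|t_i|\le\gamma\min(1,\mu_i^{-1/2})$ and $\sum_i\mu_it_i=0$, so

$$N\big(\mathrm{KL}(r,p')-\mathrm{KL}(r,p)\big)=\sum_i(y_i-\mu_i)\log(1+t_i)+\sum_i\mu_i\big(\log(1+t_i)-t_i\big).$$

The second sum is at most $d\gamma^2$ in absolute value. For the first, use $|\log(1+t_i)|\le2|t_i|$ and

$$|y-\mu|\min(1,\mu^{-1/2})\le1+4h(y,\mu).$$

This inequality follows from (11) by treating $y\le2\mu$ and $y>2\mu$ separately. The first claim follows.

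Taking $r=\hat p_N$ shows that $P_p/P_{p'}\ge e^{-3d\gamma-8\gamma D_N(p')}$. Lemma 1 then gives the second claim. $\square$

**Lemma 4.** *Let $p,q\in\Delta^\circ$ with $N\min_iq_i\ge m\ge3$, and put $L=N\,\mathrm{KL}(q,p)$.*

*(a) If $r\in\Delta$ satisfies $|r_i-q_i|\le\lambda\sqrt{q_i/N}$ for all $i$, and $m\ge9\lambda^2/\gamma^2$, then $N\,\mathrm{KL}(r,p)\ge(1-\gamma)L-d\lambda^2/\gamma$.*

*(b) If $m>3L$, then $\xi(p)=1$, and $P_p(F)^2\le e^{9L}P_q(F)$ for every $N$-event $F$.*

*(c) $\log(1/\xi(p))\le3L/m$.*

*Proof.* Put $y_i=Nq_i$ and $v_i=\log(p_i/q_i)$. Then

$$L=\sum_iy_i(e^{v_i}-1-v_i)\ge\frac13\sum_iy_i\min(v_i^2,|v_i|).\tag{12}$$

(a) We have

$$N\,\mathrm{KL}(r,p)=L+N\,\mathrm{KL}(r,q)-N\sum_i(r_i-q_i)v_i\ge L-\lambda\sum_i\sqrt{y_i}\,|v_i|.$$

If $|v_i|\le1$, then $\lambda\sqrt{y_i}|v_i|\le\gamma y_iv_i^2/3+\lambda^2/\gamma$. If $|v_i|>1$, then $\lambda\sqrt{y_i}|v_i|\le\gamma y_i|v_i|/3$. Sum these bounds and use (12).

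(b) By (12), all $|v_i|\le1$. Hence $Np_i\ge m/e\ge1$ and $N\chi^2(p,q)=\sum_iy_i(e^{v_i}-1)^2\le9L$. The Cauchy–Schwarz inequality gives $P_p(F)^2\le(1+\chi^2(p,q))^NP_q(F)$, which proves the claim.

(c) If $Np_i<1$, then $|v_i|\ge\log3+\log(1/(Np_i))$. In particular $|v_i|>1$, so $|v_i|\le3L/m$ by (12). $\square$

### Proof of Theorem 1

Fix an integer $J\ge16$, and put $\gamma=1/J$ and $\kappa=5J$. Constants denoted by $c$ depend only on $d$. Constants denoted by $C$ depend only on $d$ and $J$. A number $\Lambda\ge0$ is chosen in Step 2, and $m$ and $\eta$ are chosen in Step 4.

*Step 1: the fast rule.* Let $\mathcal P^+$ be the union of the boxes $B(p',\gamma)$ over $p'\in\mathcal P\cap\Delta^\circ$. For $p\in\mathcal P^+$, put

$$G_a(p)=\Lambda+(1+4\gamma)\ell_a(p)+\kappa\log(1/\xi(p)),$$

and let

$$\mathcal B_a=\{p\in\mathcal P^+:\ 1-\Pi_a(p)>e^{-G_a(p)}\}.$$

We look at the data at the times $n=\lceil iN/J\rceil$, $i=1,\dots,J$. A decision $a$ *qualifies* at such a time if all $d$ outcomes have appeared and

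$$(1-\gamma)D_n(p)\ge G_a(p)\qquad\text{for all }p\in\mathcal B_a .$$

The rule $T_1=(M_1,Y_1)$ stops at the first look before $M_0$ at which some decision qualifies, and announces it. Ties are broken in a fixed order. If there is no such look, $T_1$ agrees with $T_0$. Thus $M_1\le M_0$.

Consider the $N$-events $E_a=\{Y_1=a\ne Y_0\}$. If $p\in\mathcal B_a$, we bound $P_p(E_a)$ by (10), Markov's inequality and a union bound over the looks. If $p\in\mathcal P^+\setminus\mathcal B_a$, we use $P_p(E_a)\le1-\Pi_a(p)$. In both cases,

$$P_p(E_a)\le J^de^{-G_a(p)}=J^de^{-\Lambda}\,\Pi_a(p)^{1+4\gamma}\,\xi(p)^\kappa,\qquad p\in\mathcal P^+.\tag{13}$$

*Step 2: splitting the error into levels.* Let $j_0$ be the least integer with $16^{j_0}\ge8J$. For $j\ge j_0$, put

$$N_j=16^jN,\qquad\rho_j=\tfrac\gamma2(1+2^{-j}),\qquad\pi_j=\gamma\,4^{-5j}.$$

Let $\mathcal P_j\subseteq\mathcal P^+$ be the union of the boxes $B(p',\rho_j)$ over $p'\in\mathcal P\cap\Delta^\circ$. Call level $j$ *good for $a$* if $p=\hat p_{N_j}$ satisfies

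$$p\in\mathcal P_j\qquad\text{and}\qquad N_j\min_ip_i\ge64J\big(\ell_a(p)+d\big).\tag{14}$$

Let $V_{a,j}$ be the event that $j$ is the first level that is good for $a$. We claim that, for a suitable $\Lambda$ depending only on $d$ and $J$,

$$P(E_a\cap V_{a,j}\mid S_{N_j})\le\pi_j\,P(Y_0=a\mid S_{N_j})\qquad\text{for all }a\text{ and }j.\tag{15}$$

Fix a value $s$ of $S_{N_j}$, and put $p=s/N_j$. We may assume that (14) holds, since otherwise the left side of (15) is zero. Write $e_j$ for that left side. Lemma 2(a) and (13) give

$$e_j\le Ce^{-\Lambda}\,\Pi_a(p)^{1+4\gamma}\,\xi(p)^\kappa.\tag{16}$$

We next show that also

$$e_j\le C\big(4^j\xi(p)\big)^{-\kappa}.\tag{17}$$

For $j=j_0$ this is trivial, because $\xi\le1$. For $j>j_0$, level $j-1$ is not good on $V_{a,j}$. With $\tilde p=\hat p_{N_{j-1}}$, this can happen in two ways.

The first is that $\tilde p\notin\mathcal P_{j-1}$. Choose $p'\in\mathcal P\cap\Delta^\circ$ with $p\in B(p',\rho_j)$. We have $\tilde p\notin B(p',\rho_{j-1})$, $\rho_{j-1}-\rho_j=\gamma2^{-j-1}$ and $p_i'\ge p_i/2$. So for some $i$,

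$$|\tilde p_i-p_i|>\gamma\,2^{-j-2}\min\big(p_i,\sqrt{p_i/N}\big).$$

A binomial variable with mean $\mu$ deviates from its mean by more than $t\mu$, where $t\le1$, with probability at most $2e^{-t^2\mu/3}$. By Lemma 2(a), the conditional probability of this first case is therefore at most

$$2d\,4^d\exp\big(-4^j\gamma^2\xi(p)/768\big)\le C\big(4^j\xi(p)\big)^{-\kappa}.$$

The second is that $\tilde p\in\mathcal P_{j-1}$ but the inequality in (14) fails at level $j-1$. Then $\ell_a(\tilde p)\ge16^{j-1}\xi(\tilde p)/(64J)-d$. For every such value of $S_{N_{j-1}}$, Lemma 2(a) and (13) give

$$P(E_a\mid S_{N_{j-1}})\le C\,\xi(\tilde p)^\kappa\exp\big(-16^{j-1}\xi(\tilde p)/(64J)\big)\le C\,16^{-j\kappa}.$$

Given $S_{N_{j-1}}$, the event $E_a$ is independent of $S_{N_j}$. So this second case contributes at most $C\,16^{-j\kappa}$ to $e_j$, and (17) is proved.

Now take the geometric mean of (16) and (17), with weights $1-\gamma$ and $\gamma$. Since $\gamma\kappa=5$ and $(1+4\gamma)(1-\gamma)\ge1+2\gamma$, and since the resulting power of $\xi(p)$ is nonnegative,

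$$e_j\le Ce^{-\Lambda/2}\,4^{-5j}\,\Pi_a(p)^{1+2\gamma}.$$

By (14) and Lemma 2(b),

$$P(Y_0=a\mid S_{N_j}=s)\ge\tfrac14e^{-d}\,\Pi_a(p)^{1+2\gamma}.$$

As $C$ does not depend on $\Lambda$, a sufficiently large $\Lambda$ gives (15).

*Step 3: the exact correction.* Put $\pi_0=1-\sum_{j\ge j_0}\pi_j$. The procedure $T^*$ first draws an index, independently of the data. With probability $\pi_0$ it runs $T_1$. With probability $\pi_j$ it takes $N_j$ observations and announces the decision $b$ with probability

$$\nu_j(b)=P(Y_0=b\mid S_{N_j})+\frac{\pi_0}{\pi_j}\Big[\sum_aP\big(E_a\cap V_{a,j}\cap\{Y_0=b\}\mid S_{N_j}\big)-P\big(E_b\cap V_{b,j}\mid S_{N_j}\big)\Big].$$

These numbers do not involve the unknown parameter. They sum to one over $b$, and they are nonnegative by (15). So $T^*$ is well defined.

Let $p\in\mathcal P$. If $p\notin\Delta^\circ$, then $P_p(E_a)=0$, because some outcome never appears. If $p\in\Delta^\circ$, then $\hat p_{N_j}\to p$ almost surely, so (14) eventually holds. In either case, the disjoint events $V_{a,j}$, $j\ge j_0$, cover $E_a$ almost surely. Taking expectations and summing over $j$, we obtain

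$$\begin{aligned}P_p(Y^*=b)&=\pi_0P_p(Y_1=b)+(1-\pi_0)\Pi_b(p)+\pi_0\big[P_p(Y_0=b\ne Y_1)-P_p(Y_1=b\ne Y_0)\big]\\&=\Pi_b(p).\end{aligned}$$

Thus $T^*$ is equivalent to $T_0$. Moreover, for every $p\in\Delta$,

$$E_p(M^*-M_1)^+\le\sum_{j\ge j_0}\pi_jN_j\le\gamma N.\tag{18}$$

Likewise $\sum_{j\ge j_0}\pi_jN_j^2\le\gamma N^2$, which gives the second moment bound quoted in Section 5.

*Step 4: the sample size.* Let $q$ and $a$ satisfy (4), and put $t=W_a(q)/N$. Let $H$ denote the binary entropy, and require that $\eta<1/2$ and $\eta+H(\eta)/\log2\le\gamma$. Since $\mathrm{kl}(x,y)\ge x\log(1/y)-H(x)$, inequality (2) gives

$$ASN^*(q)\ge(1-\gamma)W_a(q).\tag{19}$$

As $T_0$ is equivalent to itself, $ASN^*(q)\le N$, and so $t\le2$.

Let $p\in\mathcal B_a$ and $L=N\,\mathrm{KL}(q,p)$. Choose $p'\in\mathcal P\cap\Delta^\circ$ with $p\in B(p',\gamma)$. By (3),

$$\ell_a(p')\le tN\,\mathrm{KL}(q,p')+\log2.$$

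The first part of Lemma 3 gives $N\,\mathrm{KL}(q,p')\le(L+3d\gamma)/(1-8\gamma)$. The second part then gives $\ell_a(p)\le(t+c\gamma)L+c$. If $m\ge3\kappa J$, Lemma 4(c) gives $\kappa\log(1/\xi(p))\le\gamma L$. Hence, for a constant $c_1$ depending only on $d$,

$$G_a(p)\le(t+c_1\gamma)L+\Lambda+c_1.\tag{20}$$

Put $\lambda^2=dJ^3$ and $L_0=J(\Lambda+c_1+d\lambda^2J)$. Require further that

$$m>\max(3L_0,\ 9\lambda^2J^2),\qquad\eta\le e^{-2\Lambda-4-9L_0}.$$

Then $L\ge L_0$ for every $p\in\mathcal B_a$. Otherwise Lemma 4(b) would give $\xi(p)=1$ and $1-\Pi_a(p)\le e^{-\Lambda-2}$. This would imply $G_a(p)\le\Lambda+2$, and so $p\notin\mathcal B_a$.

By Chebyshev's inequality, with $P_q$-probability at least $1-\gamma$ we have $|\hat p_{n,i}-q_i|\le\lambda\sqrt{q_i/N}$ for all $i$ at all looks $n$. On this event, all outcomes have appeared by the first look. Also, Lemma 4(a) gives, for all $p\in\mathcal B_a$,

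$$(1-\gamma)D_n(p)\ge(n/N-2\gamma)L-d\lambda^2J .$$

Compare this with (20), using $\gamma L\ge\Lambda+c_1+d\lambda^2J$. We find that $a$ qualifies at every look with $n/N\ge t+(c_1+3)\gamma$.

Since $N\ge m\ge J$, the looks are at most $2\gamma N$ apart. So $M_1\le W_a(q)+(c_1+5)\gamma N$ on this event, while $M_1\le N$ always. Together with (18), this gives

$$E_q\big(M^*-W_a(q)\big)^+\le(c_1+7)\gamma N .$$

Choose $J\ge(c_1+7)/\varepsilon$. Then (18) gives (i), and the last display and (19) give (ii). The final assertions follow from (ii) and the identity $|x|=2x^+-x$. $\square$

### Proof of Theorem 4

(a) Let the sample size be bounded by $n\ge N$. In each model, $n$ observations admit a complete sufficient statistic. It is the vector of the $K$ side effect counts in the independent model, and $S_n$ in the other two. Equivalent tests must therefore have the same conditional probability of rejection given this statistic.

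Suppose the test rejects with positive probability after a history in which no count exceeds its threshold. Extend this history to length $n$ by people without side effects. At the resulting value of the statistic, the test has positive conditional probability of rejection, while the fixed-sample test has probability zero. This is a contradiction. Hence $M\ge M_c$ whenever the test rejects, and the bound on the ASN follows.

(b) Here $R$ is the set where some $\theta_j\ge\theta_j^0$, and $A$ is the set where all $\theta_j\le\theta^0_j$. Also $t_c(q)=\min_j\theta_j^0/\theta_j$. Shrinking the model cannot increase $t^*$, so it suffices to treat the unrestricted and exclusive models. In both, Theorem 3 applies.

Suppose that $t^*(q)=t_c(q)$. Take $w$ from (8), and put $\mu=t_c(q)\,w\cdot q>0$. The point mass at any nonempty set $u$ lies in $R$, so $w_u>0$. Hence $w_\emptyset=0$.

For $j\in u$, the law that gives mass $\theta_j^0$ to $u$ and the rest to $\emptyset$ also lies in $R$. So $w_u\ge\mu/\theta_j^0$. Let $j$ attain the minimum in $t_c(q)$. Since $K\ge2$, some nonempty $u$ does not contain $j$, and $q_uw_u>0$ for this $u$. Therefore $w\cdot q>\mu\theta_j/\theta_j^0=w\cdot q$, a contradiction.

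(c) The formula for $M_c$ follows from the law of large numbers. By Theorem 1, it remains to show that $W(q)/N=1/\sigma+o(1)$, where $\sigma=\sum_jr_j$.

For the lower bound, fix $N$, let $p$ have side effect probabilities $s^{1/(k_j+1)}$, and let $s\to0$. Then $\Pi(p)=O(s)$ and

$$\mathrm{KL}(q,p)=\log(1/s)\sum_j\frac{\theta_j}{k_j+1}+O(1).$$

Hence $W(q)\ge\big(\sum_j\theta_j/(k_j+1)\big)^{-1}=N/\sigma+o(N)$.

For the upper bound, let $p\in\mathcal P\cap\Delta^\circ$ have side effect probabilities $s_j$. Put

$$\mathrm{kl}^+(\theta,s)=\mathrm{kl}(\theta,s)\mathbf 1[s<\theta]=\sup_{x\ge0}\big\{x\theta-\log\big(1+s(e^x-1)\big)\big\}.$$

In both models, $\mathrm{KL}(q,p)\ge\sum_j\mathrm{kl}^+(\theta_j,s_j)$. In the independent model this follows from additivity. In the exclusive model, it follows by optimizing over $x_j\ge0$ in

$$\mathrm{KL}(q,p)\ge\sum_jx_j\theta_j-\log\Big(1+\sum_js_j(e^{x_j}-1)\Big)\ge\sum_j\Big[x_j\theta_j-\log\big(1+s_j(e^{x_j}-1)\big)\Big].$$

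For $s<\theta^0\le\theta$, convexity gives

$$\mathrm{kl}(\theta^0,s)\le\frac{\theta^0-s}{\theta-s}\,\mathrm{kl}(\theta,s)\le\frac{\theta^0}\theta\,\mathrm{kl}(\theta,s).$$

Therefore

$$\mathrm{KL}(q,p)\ge\sigma\min_j\mathrm{kl}^+(\theta_j^0,s_j).\tag{21}$$

Now fix $\gamma\in(0,1/16]$ and $j$. By Chebyshev's inequality, there is a rate $\theta'=\theta_j^0+O(N^{-1/2})$ at which the $j$th count exceeds $k_j$ with probability at least $1-\gamma$. Put $s=\min(s_j,\theta_j^0)$. The power $\Pi(p)$ is at least the probability that a binomial variable with parameters $N$ and $s$ exceeds $k_j$. Inequality (2), applied to that binomial test, gives

$$(1-\gamma)\,\ell(p)\le N\,\mathrm{kl}(\theta',s)+\log2.$$

Lemma 4(a), with $d=2$, gives $(1-\gamma)N\,\mathrm{kl}(\theta',s)\le N\,\mathrm{kl}(\theta_j^0,s)+O(1)$, uniformly in $s$. Minimizing over $j$ and using (21), we get

$$\frac{\ell(p)}{N\,\mathrm{KL}(q,p)}\le\frac1{(1-\gamma)^2\sigma}+\frac{O(1)}{N\,\mathrm{KL}(q,p)} .$$

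Since $\Pi(q)\to1$, Lemma 4(b) shows that $N\,\mathrm{KL}(q,p)\to\infty$ uniformly over the $p$ with $\Pi(p)\le1/2$. Let $N\to\infty$, and then $\gamma\to0$. $\square$
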